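# A short proof of the Wasserstein inverse bound for convolution mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen (2013) bounded the quadratic Wasserstein distance between two mixing measures by a function of the variational distance between their convolution mixtures. This paper proves that theorem with one explicit coupling and Parseval's identity for a trigonometric polynomial. The argument treats ordinary smooth and supersmooth likelihoods together, in every dimension. It attains the endpoint exponent excluded from the original statement, and the likelihood need not be symmetric. Because only finitely many Fourier coefficients are involved, posterior contraction rates for Dirichlet process mixtures follow without entropy estimates.

## 1. Introduction

In a mixture model the object of interest is often the mixing measure, while the data are informative only about the mixture density. Let $f$ be a probability density on $\mathbb R^d$, let $G$ be a probability measure on a bounded set $\Theta\subset\mathbb R^d$, and put $p_G(x)=\int f(x-\theta)\,dG(\theta)$. To pass from $p_G$ back to $G$, one seeks an upper bound on

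$$W_2^2(G,G')=\inf_q\int\|x-y\|^2\,dq(x,y)$$

in terms of $V=\frac12\int|p_G-p_{G'}|$. The infimum is over all couplings $q$ of $G$ and $G'$.

The basic result of this kind is Theorem 2 of Nguyen [11]. As $V\to0$, it gives $W_2^2\lesssim V^m$ for every $m<4/(4+(2\beta+1)d)$ if $f$ is ordinary smooth of order $\beta$, and $W_2^2\lesssim(-\log V)^{-2/\beta}$ if $f$ is supersmooth. We take this to be the main theorem of [11], whose rates for infinite mixtures rest on it. The other inverse bound in that paper, Theorem 1 on finite mixtures, fails in the uniform form stated there; see Heinrich and Kahn [9].

The original proof smooths both measures on $\mathbb R^d$ with a kernel that has bounded spectrum and $s$ finite moments. The smoothed measures have unbounded support, and much of the work goes into controlling their tails. It takes a weighted total variation bound for $W_2$, two moment interpolation inequalities, an estimate for a deconvolution kernel, and finally the limit $s\to\infty$.

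The shortest variant known to us is Lemma 7 of Gao and van der Vaart [7], which concerns the Hellinger distance and ordinary smooth likelihoods on the line. It keeps the weighted total variation bound and truncates the tails at a second tuning parameter. Rousseau and Scricciolo [13] and Bariletto, Le, Rinaldo and Ho [1] obtain inverse bounds for $W_1$, the latter through duality. These works give better exponents in some settings, but they do not contain the theorem above. A recent survey is [12].

The contribution of this paper is a proof in which there are no tails to control. We regard $\Theta$ as a subset of a torus and use a nonnegative trigonometric polynomial to write down a partial coupling of $G$ and $G'$ themselves. Parseval's identity bounds the mass left unmatched. No result from optimal transport is used, not even the triangle inequality.

The ingredients have precedents. Nonnegative kernels with bounded spectrum are used for Wasserstein deconvolution in [11] and by Caillerie, Chazal, Dedecker and Michel [5]. The passage from a cube to a torus is used by Bobkov and Ledoux [3] for $W_1$, and our polynomial is the classical Fejér–Korovkin kernel [10]. The closest relatives of Proposition 1 below are the smoothing inequalities of Borda and Cuenin [4]. For $W_2$ these require one measure to dominate a positive multiple of the volume, which excludes a pair of discrete mixing measures.

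Section 2 states the coupling inequality and the main theorem. Sections 3 and 4 apply them to posterior distributions. Proofs are collected in Section 5, and the proof of the main theorem can be read directly after Section 2.

### Notation

Fourier transforms are written $\tilde G(\omega)=\int e^{-i\langle\omega,\theta\rangle}\,dG(\theta)$, and likewise for densities, so that $\tilde p_G=\tilde f\tilde G$. The Kullback–Leibler divergence is denoted by $K$. For $k\in\mathbb Z^d$ we put $|k|=\max_j|k_j|$. Integrals over the torus $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ are taken with respect to the uniform probability measure. We fix a number $D>0$ with $\operatorname{Diam}(\Theta)\le D$. Constants $C$ may change from line to line and never depend on $G$ or $G'$.

## 2. Transportation distances and Fourier coefficients

### 2.1. A basic inequality

For probability measures $G,G'$ on $\Theta$, discrete or not, define

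$$\Delta_k=\bigl|\tilde G(\pi k/D)-\tilde G'(\pi k/D)\bigr|,\qquad k\in\mathbb Z^d.$$

**Proposition 1.** *For every integer $N\ge0$,*

$$W_2^2(G,G')\le D^2\Biggl[\frac{\pi^2d}{(N+2)^2}+\frac12\Bigl(\sum_{|k|\le N}\Delta_k^2\Bigr)^{1/2}\Biggr].\tag{1}$$

### 2.2. Wasserstein identifiability in convolution mixtures

Given $\beta,\gamma>0$, let $\Lambda(t)=(1+t)^\beta$ in the ordinary smooth case and $\Lambda(t)=\exp(t^\beta/\gamma)$ in the supersmooth case. Our only assumption on the density $f$ is that, for some $c>0$ and $M\ge0$,

$$|\tilde f(\omega)|\prod_{j=1}^d\Lambda(|\omega_j|)\ge c\qquad\text{whenever }\min_j|\omega_j|\ge M.\tag{2}$$

This is the tail condition of [11].

**Theorem 1.** *Assume (2). There are constants $C,v_0>0$, depending only on $d,D,\Lambda,c,M$, such that the following holds for all probability measures $G,G'$ on $\Theta$ with $V\le v_0$.*

1. *(Ordinary smooth likelihood.) With $m_*=4/(4+(2\beta+1)d)$,*
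$$W_2^2(G,G')\le CV^{m_*}.$$
*In particular, for each $m<m_*$ we have $W_2^2(G,G')\le V^m$ once $V$ is small enough.*

2. *(Supersmooth likelihood.)*
$$W_2^2(G,G')\le2\pi^4d\,(2d/\gamma)^{2/\beta}\,(-\log V)^{-2/\beta}.$$

**Remark.** (i) It is also assumed in [11] that $f$ is symmetric and that $\tilde f$ has no zeros. When $\tilde f$ has no zeros, one may take $M=0$ if $d=1$ or if $f$ is a product density. The proof in [11] integrates $\tilde f^{-2}$ over a whole cube, so it tacitly uses the lower bound near the coordinate hyperplanes as well. It therefore corresponds to our case $M=0$. Lemma 1 in Section 5.3 serves only to cover $M>0$.

(ii) The supersmooth constant is written $C(d,\beta)$ in [11], where the proof takes $\gamma=1$. For general $\gamma$ the constant must depend on $\gamma$, as shown in Section 5.3.

**Example.** For the standard normal density on $\mathbb R^d$, condition (2) holds with $\beta=\gamma=2$ and $M=0$, so $W_2^2\lesssim1/\log(1/V)$. For the Laplace density on $\mathbb R$ it holds with $\beta=2$ and $M=0$, so $W_2^2\lesssim V^{4/9}$.

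## 3. Posterior contraction for mixing measures

Let $X_1,\dots,X_n$ be i.i.d. with density $p_{G_0}$, where $G_0$ is a probability measure on $\Theta$. Let $\Pi$ be a prior on the probability measures on $\Theta$. The proof of Theorem 1 involves only finitely many values of $\tilde p_G$, and each of them is estimated by a sample mean. Consequently a prior mass condition suffices for contraction.

**Theorem 2.** *Assume (2). Suppose that $\varepsilon_n\to0$ and that, for some $C_0$ and all large $n$, we have $n\varepsilon_n^2\ge\log n$ and*

$$\Pi\bigl(G:K(p_{G_0},p_G)\le C_0\varepsilon_n^2\bigr)\ge\exp(-C_0n\varepsilon_n^2).\tag{3}$$

*Then $\Pi(W_2(G_0,G)\ge r_n\mid X_1,\dots,X_n)\to0$ in probability, where*

1. *in the ordinary smooth case, $r_n$ is any sequence with $r_n/\varepsilon_n^{m_*/2}\to\infty$;*
2. *in the supersmooth case, $r_n$ is a sufficiently large multiple of $(-\log\varepsilon_n)^{-1/\beta}$.*

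The proof combines Barron's bound on the divergence to the prior predictive distribution [2] with the idea of Giné and Nickl [8] that concentration of an estimator can replace an entropy condition.

## 4. Example: Dirichlet process mixtures

Let $\Pi$ be the Dirichlet process with concentration parameter $\nu>0$ and base probability measure $P_0$ on $\Theta$.

**Assumptions B.** There are positive constants $c_0,C_1,a$ such that:

(B1) $P_0(\theta':\|\theta'-\theta\|<r)\ge c_0r^d$ for all $\theta\in\Theta$ and $0<r\le1$.

(B2) $K(f(\cdot-\theta),f(\cdot-\theta'))\le C_1\|\theta-\theta'\|^a$ for all $\theta,\theta'\in\Theta$.

**Theorem 3.** *Under (2), (B1) and (B2), the conclusion of Theorem 2 holds in the ordinary smooth case with*

$$r_n=M_n(\log n/n)^{a/[(a+d)(4+(2\beta+1)d)]}$$

*for any $M_n\to\infty$. In the supersmooth case it holds with $r_n$ a large multiple of $(\log n)^{-1/\beta}$.*

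*Proof.* We verify (3) by the usual partition argument (compare Lemma 5 of [11]). Put $\eta=(\log n/n)^{1/(a+d)}$ and $\varepsilon_n^2=\eta^a$, so that $n\varepsilon_n^2=\eta^{-d}\log n$. Partition $\Theta$ into the Voronoi cells $S_1,\dots,S_I$ of a maximal $\eta$-separated subset. Each cell has diameter at most $2\eta$, and (B1) gives $P_0(S_i)\ge c_0(\eta/2)^d$. Hence $I\le C\eta^{-d}$.

We may represent $G(S_i)=Y_i/\sum_jY_j$, with independent gamma variables $Y_i$ of shapes $\alpha_i=\nu P_0(S_i)\le\nu$. Set $t=\eta^a/I$, and consider the event

$$G_0(S_i)+t\le Y_i\le G_0(S_i)+2t,\qquad i=1,\dots,I.$$

On $[t,3]$ the density of $Y_i$ is at least $\alpha_it^\nu/C$. The event therefore has probability at least $(\eta^dt^{\nu+1}/C)^I\ge\exp(-Cn\varepsilon_n^2)$.

On this event $\sum_i|G(S_i)-G_0(S_i)|\le2(\sum_iY_i-1)\le4\eta^a$. Thus some coupling of $G_0$ and $G$ keeps all but $2\eta^a$ of the mass within cells. Joint convexity of $K$ and (B2) give

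$$K(p_{G_0},p_G)\le C_1\bigl[(2\eta)^a+2\eta^aD^a\bigr]\le C\varepsilon_n^2.$$

So (3) holds, and Theorem 2 applies. ∎

**Remark.** This yields the supersmooth rate of Theorem 6 in [11] for every $a$. It yields the ordinary smooth rate, slightly improved, when $a=2$, as for the Laplace likelihood. No second moment condition on log-likelihood ratios is needed. Condition (B1) makes explicit the small ball estimate used in [11]. That paper states the same ordinary smooth rate for $a<2$, but its cells of radius $\varepsilon_n$ then control $K$ only to order $\varepsilon_n^a$. For such $a$ we claim only the rate displayed above.

## 5. Proofs

### 5.1. Proofs of the identifiability results

**Proof of Proposition 1.** By rescaling we may assume $D=\pi$. Let $\rho(z)$ be the distance from $z$ to $2\pi\mathbb Z^d$. For $x,y\in\Theta$ we have $\|x-y\|=\rho(x-y)$, and hence

$$\|x-y\|^2\le2\rho(z-x)^2+2\rho(z-y)^2\qquad\text{for all }z\in\mathbb T^d.\tag{4}$$

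*Step 1: the kernel.* Put $h=\pi/(N+2)$, $a_j=\sin jh$, and

$$\kappa(t)=\Bigl|\sum_{j=1}^{N+1}a_je^{ijt}\Bigr|^2\Big/\sum_{j=1}^{N+1}a_j^2.$$

This is a trigonometric polynomial of degree $N$ and a probability density on $\mathbb T$. Since $a_0=a_{N+2}=0$ and $a_{j-1}+a_{j+1}=2a_j\cos h$, we have $\int\kappa(t)\cos t\,dt=\cos h$. Let $F(z)=\prod_{j=1}^d\kappa(z_j)$. The inequality $t^2\le\frac{\pi^2}{2}(1-\cos t)$ on $[-\pi,\pi]$ gives

$$\sigma^2:=\int\rho(z)^2F(z)\,dz\le\frac{d\pi^2}{2}(1-\cos h)\le\frac{d\pi^2h^2}{4}.$$

*Step 2: the coupling.* Let $u(z)=\int F(z-x)\,dG(x)$, define $u'$ from $G'$ in the same way, and put $\tau=\frac12\int|u-u'|$. On $\Theta\times\Theta\times\mathbb T^d$ consider the measure

$$\frac{F(z-x)\,F(z-y)}{\max\{u(z),u'(z)\}}\;dG(x)\,dG'(y)\,dz,$$

where the fraction is zero if its denominator vanishes. Its total mass is $\int\min(u,u')=1-\tau$.

Integrating out $y$ leaves at most $F(z-x)\,dG(x)\,dz$, and integrating out $x$ leaves at most $F(z-y)\,dG'(y)\,dz$. So the $x$- and $y$-marginals are dominated by $G$ and $G'$, and by (4) the integral of $\|x-y\|^2$ is at most $4\sigma^2$. The unmatched parts of $G$ and $G'$ both have mass $\tau$. Coupling them in any way gives

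$$W_2^2(G,G')\le4\sigma^2+\pi^2\tau\le\pi^2(dh^2+\tau).$$

*Step 3: the unmatched mass.* The Fourier coefficients of $F$ have modulus at most one and vanish for $|k|>N$. By Cauchy–Schwarz and Parseval,

$$(2\tau)^2\le\int|u-u'|^2\le\sum_{|k|\le N}\Delta_k^2.$$

This proves (1). ∎

**Proof of Theorem 1.** Put $v=V$. (If $V=0$, take any small $v>0$ and let $v\downarrow0$ at the end.) A Fourier transform is bounded by the $L_1$ norm, so for any $N\geq1$,

$$\bigl|\tilde p_G(\pi k/D)-\tilde p_{G'}(\pi k/D)\bigr|\le2v\qquad\text{for }|k|\le N.\tag{5}$$

The left side equals $|\tilde f(\pi k/D)|\,\Delta_k$. If $M=0$, then (2) gives $\Delta_k\le2c^{-1}v\,\Lambda(\pi N/D)^d$ for all $|k|\le N$, and (1) becomes

$$W_2^2(G,G')\le\frac{\pi^2dD^2}{(N+2)^2}+CvN^{d/2}\Lambda(\pi N/D)^d.\tag{6}$$

*Ordinary smooth case.* Take $N=\lceil v^{-m_*/2}\rceil$. The two terms in (6) are of orders $N^{-2}$ and $vN^{(2\beta+1)d/2}$, and both are $O(v^{m_*})$.

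*Supersmooth case.* Put $T=(\gamma\log(1/v)/(2d))^{1/\beta}$ and take $N=\lfloor DT/\pi\rfloor$. The first term in (6) is at most $\pi^4d/T^2$. Since $\Lambda(T)^d=v^{-1/2}$, the second is $O(v^{1/2}T^{d/2})=o(T^{-2})$. Hence $W_2^2\le2\pi^4d/T^2$ for small $v$.

If $M>0$, the bound on $\Delta_k$ still holds whenever all $|k_j|$ lie between $J=\lceil MD/\pi\rceil$ and $N$. Lemma 1 below, with $s=3+d/2$, then gives (6) for $N\ge J$ with an additional term $CN^{-3}$. This term is negligible in both cases. ∎

### 5.2. Proof of the posterior contraction theorem

**Proof of Theorem 2.** Choose $v_n\to0$ with $v_n/\varepsilon_n\to\infty$. In the ordinary smooth case we also require $v_n^{m_*}=o(r_n^2)$, and in the supersmooth case we take $v_n=\varepsilon_n^{1/2}$. Let $N$ be the integer chosen in the preceding proof for $v=v_n$; then $N=O(\sqrt n)$. That proof used $v$ only through (5). It therefore suffices to show that (5) holds, for $G'=G_0$ and $v=v_n$, with posterior probability tending to one.

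Consider two joint laws of $G$ and $X=(X_1,\dots,X_n)$. Under $\mathbb Q$, draw $G$ from $\Pi$ and then $X$ from $p_G^{\otimes n}$. Under $\mathbb P$, draw $X$ from $p_{G_0}^{\otimes n}$ and then $G$ from the posterior. The conditional law of $G$ given $X$ is the same under both. Restricting the prior to the set in (3) and applying Jensen's inequality, we obtain

$$K(\mathbb P,\mathbb Q)=K\Bigl(p_{G_0}^{\otimes n},\int p_G^{\otimes n}\,d\Pi(G)\Bigr)\le2C_0n\varepsilon_n^2.$$

Finiteness of the middle expression also shows that the posterior is almost surely well defined.

Let $\phi_n(\omega)=n^{-1}\sum_je^{-i\langle\omega,X_j\rangle}$, and let $E$ be the event that $|\phi_n(\pi k/D)-\tilde p_G(\pi k/D)|>v_n$ for some $|k|\le N$. Apply Hoeffding's inequality to real and imaginary parts, conditionally on $G$. For large $n$ this gives

$$\mathbb Q(E)\le4(2N+1)^de^{-nv_n^2/4}\le e^{-nv_n^2/8}.$$

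Passing to the partition $\{E,E^c\}$ cannot increase the divergence, so

$$\mathbb P(E)\le\frac{K(\mathbb P,\mathbb Q)+\log2}{\log(1/\mathbb Q(E))}=O(\varepsilon_n^2/v_n^2)\to0.$$

The corresponding event with $G_0$ in place of $G$ has $\mathbb P$-probability at most $e^{-nv_n^2/8}$, directly by Hoeffding's inequality. Outside these two events (5) holds. ∎

### 5.3. Auxiliary results

That a support constraint can compensate for missing frequencies is a familiar idea in deconvolution; see, for example, [6]. We need the following elementary form of it.

**Lemma 1.** *Let $J\ge1$ be an integer and let $s>0$. For $N\ge J$, put $A_N=\{l\in\mathbb Z^d:J\le|l_j|\le N\text{ for all }j\}$. Then*

$$\max_{|k|\le N}\Delta_k\le C(d,J,s)\Bigl(\max_{l\in A_N}\Delta_l+N^{-s}\Bigr).$$

*Proof.* Rescale and translate so that $D=\pi$ and $\Theta\subset[0,\pi]^d$. For each integer $a$ we construct an expansion

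$$e^{-iat}=\sum_{|b|\ge J}c_{ab}e^{-ibt},\qquad0\le t\le\pi.\tag{7}$$

If $|a|\ge J$, use the single term $b=a$.

For $|a|<J$, fix a smooth $2\pi$-periodic function $\chi$ that vanishes on $[0,\pi]$ and is positive on $(\pi,2\pi)$. Consider the linear map that sends a trigonometric polynomial $P$ of degree less than $J$ to the Fourier coefficients of $\chi P$ at the frequencies $|b|<J$. If these coefficients vanish, then $\int\chi|P|^2=0$ and $P=0$. The map is therefore injective, and by equality of dimensions it is onto. Choose $P$ so that $e^{-iat}+\chi P$ has no frequencies $|b|<J$. The Fourier series of this smooth function gives (7).

Only finitely many $a$ need the second construction. Thus $\sum_b|c_{ab}|\le C$ and $\sum_{|b|>N}|c_{ab}|\le CN^{-s}$, uniformly for $|a|\le N$. Multiply the expansions (7) for $a=k_1,\dots,k_d$ and integrate against $G-G'$. The terms indexed by $A_N$ contribute at most $C\max_{l\in A_N}\Delta_l$. Since $\Delta_l\le2$, the remaining terms contribute at most $CN^{-s}$. ∎

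**Dependence on $\gamma$.** We justify Remark (ii) of Section 2.2 with the classical pair of measures on Chebyshev nodes. Let $d=\beta=1$, $\Theta=[-1,1]$ and $\gamma\le1/2$. Take the Cauchy density $f(x)=\pi^{-1}\operatorname{Im}(x-i/\gamma)^{-1}$, whose transform is $e^{-|\omega|/\gamma}$. For $n\ge3$ and $j$ uniform on $\{0,\dots,n-1\}$, let $G$ and $G'$ be the laws of $\cos(2j\pi/n)$ and $\cos((2j+1)\pi/n)$.

The two laws have the same moments of every order less than $n$. Expanding $(x-i/\gamma-\theta)^{-1}$ in powers of $\theta$ gives $|p_G-p_{G'}|\le4\gamma^nf$, so $V\le2\gamma^n$.

On the other hand, $(1-\theta^2)\cos(n\arccos\theta)$ is $(n+2)$-Lipschitz on $\Theta$, and its integral against $G-G'$ equals one. Hence $W_2(G,G')\ge1/(n+2)$, and

$$\liminf_{n\to\infty}W_2^2(G,G')\,(\log V)^2\ge(\log\gamma)^2.$$

The right side is unbounded as $\gamma\to0$.
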